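\documentclass[10pt,amsmath,amssymb,onecolumn,notitlepage,pre,aps]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ha}{\hat\alpha}

\begin{document}

\title{The Price of Nonlinear Features in Bayesian Deep ReLU Networks with Broad First-Layer Biases: a Cascade of First-Order Transitions at $LP/N\asymp\ln^2L$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling experiments on Bayesian ReLU networks of depth $L$ and width $N$, trained on $P$ examples, show that the state described by kernel renormalization becomes metastable when $LP/N$ is large. We solve a model in which such a transition occurs. The network has critical Gaussian weights, first-layer biases of standard deviation $B$, and Gaussian inputs of dimension proportional to $P$. We take the proportional limit, then $B\to\infty$, and then $L\to\infty$ with $P$ proportional to $J=N\ln^2L/L$. In this limit the prior probability of approximating, up to rotation, a linear term plus a bounded Lipschitz function of exactly $k$ input directions is $\exp[-(c_k+o(1))J]$. Here $c_1=5/48$ and $c_k=\frac25(\frac{k}{k+1})^2$ for $k\ge2$, whatever the shape of the function. For bounded Lipschitz multi-index teachers whose noise variance equals the temperature, this reduces the free energy of the deep network to that of shallow models with $k$ nonlinear directions, each charged $c_kJ$. The renormalized-kernel free energy is exact up to a sharp threshold in $LP/(N\ln^2L)$. Beyond it, features enter through first-order transitions, of which there can be arbitrarily many. At every value of $P/J$, a local sampler equilibrated within the kernel state needs at least $\exp[(5/48-\varepsilon)J]$ steps to leave it.
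\end{abstract}

\maketitle

\section{Introduction}

Kernel renormalization is the simplest theory of Bayesian neural networks at finite width. It applies when the number of examples $P$ and the width $N$ diverge at fixed load $\alpha=P/N$, and it describes the network as a Gaussian process whose infinite-width kernel is multiplied by a data-dependent scalar \cite{LS,Pacelli}. Baglioni \emph{et al.}~\cite{EWA} derived this description for nonlinear networks of any depth $L$ from their Equivalent Wishart Ansatz (EWA), and found it accurate in a large set of sampling experiments.

They also found an exception. In critical ReLU networks with $L\alpha\gg1$, their samplers first settle on a plateau that agrees with the EWA. Much later they drop to a state with smaller training and test errors, and they are never seen to return. This raises three questions. Why should depth destabilize the renormalized kernel? At which value of $L\alpha$ does it do so? What takes its place?

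We answer these questions for ReLU networks with a very broad prior on the first-layer biases. This setting is favorable to the EWA: a typical network drawn from the prior is then almost linear in its input, and for linear networks the Ansatz is exact. Nevertheless depth makes nonlinear functions cheap. Many layers, each slightly atypical, can amplify the signal of a few neurons until it competes with all the others. We compute the least prior cost of a nonlinear function, including its leading constant, and derive the phase diagram from it.

\subsection{Depth and load in Bayesian networks: previous results and open problems}

Deep linear networks have been solved exactly \cite{LS,HZ,Bassetti}, and Hanin and Zlokapa \cite{HZ} identified $LP/N$ as their effective depth. For nonlinear networks with shaped activations, Refs.~\cite{HZ2,HJ} compute the evidence and the posterior to first order in $LP/N$. An expansion of this kind cannot locate a first-order transition. For a deep student matched to a random deep teacher, Ref.~\cite{Camilli} proves a reduction to a generalized linear model at fixed depth.

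The closest work is the two-fluid theory of Ref.~\cite{TwoFluid}. Using a replica calculation and an approximate closure, it finds that networks with one hidden layer leave kernel renormalization at large load. They do so through a cascade of first-order transitions in which single neurons condense. Related transitions and outlier neurons appear in mean-field scaling \cite{Rubin,vM}. The picture of a few special neurons on top of a linear bulk belongs to these works, and Ref.~\cite{TwoFluid} lists deep networks as an open direction. The transitions found here occur at loads that vanish as $L\to\infty$. In our construction the special neurons account for a negligible part of the cost, which is paid collectively by all layers.

Large deviation principles for wide networks are known at fixed depth and input dimension \cite{Vogel,Andreis,PTZ}. Our rate function is reminiscent of Jacot's bottleneck rank \cite{Jacot}, which concerns the least parameter norm needed to represent a function at large depth. Ours is a prior probability, and it stays bounded as the rank grows. Two of our tools come from the study of random matrix products: the propagation of orthonormal frames through Gaussian matrices \cite{Newman}, and the sign symmetry by which Hanin and Nica \cite{HN} decouple ReLU gates from the weights.

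\subsection{Summary of the main results}

All results concern Gaussian inputs and the iterated limit of Sec.~\ref{sec:setting}: first the proportional limit, then broad biases, then large depth. The sample size and the input dimension are proportional to $J=N\ln^2L/L$.

(\textit{i}) We determine the large deviations of the prior. A function with $k$ nonlinear directions costs $c_kJ$ nats, where $c_k$ is explicit and increases to $2/5$ (Theorem~\ref{thm:prior}). A construction attains this cost (Sec.~\ref{sec:construction}), and a bound on products of random matrices shows that no mechanism is cheaper (Sec.~\ref{sec:converse}).

(\textit{ii}) For multi-index teachers at matched temperature, we obtain the free energy of the deep network in terms of shallow models, and we identify the number of nonlinear directions in the posterior (Theorem~\ref{thm:posterior}). For a single-index teacher the kernel phase ends at $L\alpha=\frac{5}{48\Delta_0}\ln^2L$, where $\Delta_0$ is the log-evidence per example lost by the best linear model. With enough examples per input dimension, the test error drops at this point, and suitable multi-index teachers produce any number of transitions (Corollary~\ref{cor}).

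(\textit{iii}) We prove that each phase is protected by a free-energy barrier, which persists when the phase is no longer the equilibrium one (Theorem~\ref{thm:meta}).

\section{Setting of the problem and statement of the results}\label{sec:setting}

For $x\in\R^d$ and $h^+=\max(h,0)$, the network is
\begin{equation}
z_0=(B,\,x/\sqrt d),\qquad h_\ell=W_\ell z_{\ell-1},\qquad z_\ell=\sqrt{2/N}\,h_\ell^+\quad(1\le\ell\le L),\qquad f_\theta(x)=W_{L+1}z_L .
\end{equation}
Every hidden layer has $N$ neurons. Under the prior $\pi$, all entries of $\theta=(W_1,\dots,W_{L+1})$ are independent standard Gaussians. Up to the scale of the inputs, this is the critical ReLU prior of Ref.~\cite{EWA}, with added first-layer biases of standard deviation $B$. Inputs are drawn from $\mathcal N(0,I_d)$.

We fix $\alpha_0,\ha>0$ and set, up to rounding,
\begin{equation}
J=\frac{N\ln^2L}{L},\qquad P=\ha J,\qquad d=P/\alpha_0 ,\qquad\text{so that}\quad \ha=\frac{L\alpha}{\ln^2L}.
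\end{equation}
We send $P\to\infty$, then $B\to\infty$, then $L\to\infty$. Thus a quantity is $o(1)$ if it is below any given tolerance for $L\ge L_0$, $B\ge B_0(L)$ and $P\ge P_0(L,B)$. An event holds with high probability (w.h.p.) if its probability is $1-o(1)$.

A \emph{profile of rank $k$} is a Lipschitz function $\Phi(t_0,t)=at_0+\phi(t)$ with $t_0\in\R$, $t\in\R^k$ and $a\ge0$. A \emph{frame} $U$ is a matrix with orthonormal rows, and we say that $x\mapsto\Phi(Ux)$ has rank at most $k$. Rank zero means affine. We call $\phi$ \emph{nondegenerate} if it is bounded, Lipschitz, and not invariant under the translations along any line. Functions are compared through
\begin{equation}
\err(f,g)=\E_x\big[(f(x)-g(x))^2\wedge1\big],
\end{equation}
whose square root is a metric. Define
\begin{equation}\label{eq:ck}
c_0=0,\qquad c_1=\frac5{48},\qquad c_k=\frac25\Big(\frac k{k+1}\Big)^2\quad(k\ge2).
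\end{equation}
This sequence is strictly increasing.

\begin{theorem}[Price of $k$ features]\label{thm:prior}
Let $\Phi$ be a profile of rank $k$ with $\phi$ nondegenerate. For every sufficiently small $\delta>0$,
\begin{equation}
\pi\Big(\min_U\err\big(f_\theta,\Phi(U\,\cdot)\big)\le\delta\Big)=e^{-(c_k+o(1))J}.
\end{equation}
\end{theorem}

We turn to the posterior. The training inputs $x^1,\dots,x^P$ are independent and form the rows of $X$. The label $y^\mu$ is $\phi_*(U_*x^\mu)$ plus independent $\mathcal N(0,T)$ noise. Here $\phi_*:\R^{k_*}\to\R$ is bounded and Lipschitz, and $U_*$ is a Haar-distributed frame. For a set $\mathcal A$ of parameters, let
\begin{equation}
\mathcal G(v)=e^{-|y-v|^2/2T},\qquad Z(\mathcal A)=\int_{\mathcal A}\mathcal G(f_\theta(X))\,d\pi(\theta),
\end{equation}
where functions act on $X$ row by row. We write $Z$ for the full partition function, so that the posterior of $\mathcal A$ is $Z(\mathcal A)/Z$.

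A profile also defines a shallow model, whose only parameter is a Haar frame $U$:
\begin{equation}
Z_\Phi=\E_U\,\mathcal G(\Phi(UX)),\qquad F(\Phi)=\lim_{P\to\infty}-\tfrac1P\,\E\ln Z_\Phi .
\end{equation}
We restrict $P$ to a sequence along which this limit exists for all profiles. Every sequence has such a subsequence (Lemma~\ref{lem:shallow}). Let $Z_*$ and $F_*$ correspond to the teacher's own profile, and put
\begin{equation}
F_k=\inf\{F(\Phi):\Phi\text{ of rank }k\},\qquad \Delta_k=F_k-F_* .
\end{equation}
Since $\E\ln(Z_*/Z_\Phi)$ is a relative entropy, $\Delta_0\ge\Delta_1\ge\dots\ge\Delta_{k_*}=0$. These numbers do not depend on the deep network.

The value $F_0$ is the prediction of the EWA in this limit. Indeed, as $B\to\infty$ the infinite-width kernel becomes $B^2+x\cdot x'/d$. The Wishart cost of rescaling it by a fixed factor is $O(N/L)=o(P)$. The EWA therefore reduces to Bayesian linear regression with the offset and prior scale of largest evidence. A Gaussian weight vector has uniform direction and concentrated norm, so this is the best model of rank zero.

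To count the nonlinear directions of a network, let $\Ball=\{|x|\le2\sqrt d\}$ and $\|R\|_{\psi_2}=\inf\{s:\E_xe^{R(x)^2/s^2}\le2\}$. Our order parameters are
\begin{equation}
\rho_k(\theta)=\inf_{\Phi,U}\big\|(f_\theta-\Phi(U\,\cdot))\mathbf 1_\Ball\big\|_{\psi_2},\qquad \rho_{-1}=\infty .
\end{equation}
The infimum is over profiles of rank $k$ with Lipschitz constant at most $6^L$, a technical cutoff. Each $\rho_k$ is continuous in $\theta$ and invariant under rotations of the input space.

\begin{theorem}[Phase diagram]\label{thm:posterior}
With high probability,
\begin{equation}\label{eq:free}
-\frac1P\ln Z=F_*+\min_{0\le k\le k_*}\Big[\Delta_k+\frac{c_k}{\ha}\Big]+o(1).
\end{equation}
If the minimizer $k$ is unique, then for every sufficiently small $\eta>0$ the posterior probability of $\{\rho_k\le\eta<\rho_{k-1}\}$ is $1-o(1)$ w.h.p.
\end{theorem}

The right-hand side of Eq.~\eqref{eq:free} is piecewise linear in $1/\ha$. Each change of minimizer is a first-order transition.

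\begin{corollary}\label{cor}
(a) Let $\phi_*$ be nondegenerate and $k_*\ge1$. There is $\kappa>0$ such that, for every $\delta>0$ and all $\alpha_0$ large enough, the following holds. The gap $\Delta_{k_*-1}$ is positive. With
\begin{equation}
\ha_c=\max_{k<k_*}\frac{c_{k_*}-c_k}{\Delta_k},
\end{equation}
the error $\err(f_\theta,\phi_*(U_*\cdot))$ of a posterior sample is w.h.p. at least $\kappa$ if $\ha<\ha_c$, and at most $\delta$ if $\ha>\ha_c$. For $k_*=1$, $\ha_c=5/(48\Delta_0)$.

(b) For every $k_*$ there are $\phi_*$ and $\alpha_0$ for which each $k=0,\dots,k_*$ is the unique minimizer on an interval of $\ha$.
\end{corollary}

\begin{theorem}[Metastability]\label{thm:meta}
Fix any $\ha>0$, $k\ge0$ and $\varepsilon>0$, and let $\eta>0$ be small enough. The following holds w.h.p. over the data. Take any Markov chain that preserves the posterior, started from the posterior conditioned on $\rho_k\le\eta$. Then, for all $t$,
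\begin{equation}
\Prob(\rho_k>\eta\text{ at some step}\le t)\le t\,e^{-(c_{k+1}-c_k-\varepsilon)J}+\Prob(\text{some step}\le t\text{ increases }\rho_k\text{ by more than }\eta).
\end{equation}
\end{theorem}

By a local sampler we mean one for which the last term is negligible. For $k=0$, its lifetime in the kernel state is then at least of order $\exp[(5/48-\varepsilon)J]$.

\section{Preamble: Gaussian matrices and their Wishart factors}

Let $G$ be an $n\times r$ standard Gaussian matrix, with $r$ fixed. We use three classical facts \cite{Muirhead,DZ}. First, in the polar decomposition $G=E\,(G^\top G)^{1/2}$, the matrix $E$ has Haar-distributed orthonormal columns and is independent of the Wishart matrix $G^\top G$. Second, the probability that $G^\top G/n$ lies in a fixed neighborhood of $\operatorname{diag}(e^{u_1},\dots,e^{u_r})$ is at least
\begin{equation}\label{eq:wishart}
\exp\Big[-\frac n2\sum_i(e^{u_i}-1-u_i)-o(n)\Big].
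\end{equation}
Third, $\det G^\top G$ is the squared norm of the first column times a product of variables $\chi^2_{n-1},\dots,\chi^2_{n-r+1}$, which are independent of each other and of that column.

\begin{lemma}\label{lem:moment}
Let $g\in\R^n$ be standard Gaussian, and suppose that the rows of $(G,g)$ are i.i.d. and jointly Gaussian. If $p\ge0$ and $p+|m|\le\epsilon n$ with $\epsilon$ small, then
\begin{equation}
\ln\E\Big[\det(G^\top G/n)^p\,(|g|^2/n)^m\Big]\le(1+O(\epsilon))\frac Vn+O(1).
\end{equation}
Here $V=m^2+rp^2$ if $m\le0$ or $r=0$, and $V=(m+p)^2+(r-1)p^2$ otherwise.
\end{lemma}

\begin{proof}
By Stirling's formula, $\ln\E(\chi^2_{n-i}/n)^u=(1+O(\epsilon))u^2/n+O(1)$ for $|u|\le\epsilon n$ and fixed $i$. This settles $r=0$. Otherwise, rotate the columns of $G$ so that $g$ is correlated only with the first column $G_1$. By the third fact, it remains to bound $\E|G_1|^{2p}|g|^{2m}$. For $m>0$, H\"older's inequality bounds it by $\E|g|^{2(p+m)}$. Given $G_1$, the variable $|g|^2$ is a multiple of a noncentral $\chi^2$ (or equals $|G_1|^2$), so it is stochastically increasing in $|G_1|$. For $m\le0$ the two factors are therefore negatively correlated, and the expectation is at most $\E|G_1|^{2p}\,\E|g|^{2m}$.
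\end{proof}

\section{Building $k$ nonlinear features at cost $c_kJ$}\label{sec:construction}

The output reads a single direction in each layer, which we call the channel. We place a few nonlinear neurons at depth $\tau L$. The layers below amplify the inputs of these neurons and attenuate the channel. The neurons can then write into the channel with weights of order $\sqrt{N/L}$, and the layers above restore its size.

\begin{proposition}\label{prop:build}
Let $\Phi$ be a profile of rank $k$ with bounded $\phi$, and let $\varepsilon>0$. There is a law $\nu$ of a pair $(\theta,U)$, invariant under rotations of the input space, whose $\theta$-marginal has density at most $e^{(c_k+o(1))J}$ with respect to $\pi$, and such that
\begin{equation}\label{eq:build}
\E_\nu\big[(f_\theta(x)-\Phi(Ux))^2\,\big|\,U\big]\le\varepsilon\,(1+|Ux|^2)\qquad\text{for all }x\in\Ball .
\end{equation}
\end{proposition}

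\subsection{Reduction to finitely many neurons}

The ramps $(\omega\cdot t+b)^+-(\omega\cdot t+b-1)^+$ span a dense subspace of the continuous functions that are $o(|t|)$ at infinity, in the norm $\sup|\phi(t)|/(1+|t|)$. This is Cybenko's argument \cite{Cybenko}: a signed measure that annihilates all ramps has vanishing one-dimensional marginals, and so is zero. We may therefore assume that $a>0$ and
\begin{equation}
\phi(t)=b_0+\sum_{j=1}^m\beta_j(\omega_j\cdot t+b_j)^+ .
\end{equation}
By rescaling the terms and adding some with $\beta_j=0$, we arrange that the $m\times k$ matrix $\Omega$ with rows $\omega_j$ has orthonormal columns. For $k=0$ we take $m=0$.

Let $(\tau,\vartheta,\gamma)$ equal $(1,0,0)$ for $k=0$ and $(1,\frac16,\frac16)$ for $k=1$. For $k\ge2$, let
\begin{equation}\label{eq:param}
\tau=\frac{5(k+1)}{8k},\qquad\vartheta=\frac{k-1}{k+1},\qquad\gamma=\frac{2k}{5(k+1)} .
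\end{equation}
The first $m$ neurons of layer $\ell_*=\lfloor\tau L\rfloor$ are called special, and all other neurons ordinary.

\subsection{Coordinates on the prior}

Define a reference trajectory by $\bar z_0=(B,0)$, $\bar h_\ell=W_\ell\bar z_{\ell-1}$ and $\bar z_\ell=\sqrt{2/N}\,\bar h_\ell^+$, except that the special coordinates of $\bar z_{\ell_*}$ are set to zero. As long as this trajectory does not vanish, the vectors $\xi_\ell=\bar h_\ell/|\bar z_{\ell-1}|$, $\ell\le L+1$, are independent standard Gaussians. Given them, the restrictions $\tilde W_\ell$ of $W_\ell$ to $\bar z_{\ell-1}^\perp$ are independent standard Gaussian maps.

An ordinary neuron is active if $\xi_{\ell,i}>0$. Let $\mathcal V_\ell$ be the space of vectors supported on the active neurons and orthogonal to $\bar z_\ell$. Then $\bar z_\ell^\perp$ is the orthogonal sum of $\mathcal V_\ell$, the inactive coordinates and, for $\ell=\ell_*$, the special coordinates.

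We define matrices $E_\ell$ with orthonormal columns backwards, starting from $E_{L+1}=1$. The matrix $G_{\ell+1}=\tilde W_{\ell+1}^\top E_{\ell+1}$ has independent standard Gaussian columns in $\bar z_\ell^\perp$. For $\ell\ne\ell_*$, write
\begin{equation}\label{eq:polar}
G_{\ell+1}=\sqrt{N/2}\;E_\ell\Gamma_\ell+Y_\ell .
\end{equation}
The first term is the polar decomposition of the part in $\mathcal V_\ell$, and $Y_\ell$ is the part on the inactive neurons. For $\ell=\ell_*$, write
\begin{equation}\label{eq:polar2}
G_{\ell_*+1}=\sqrt{N/2}\;e\,\Gamma_{\ell_*}+Y_{\ell_*}+v,\qquad E_{\ell_*}=(e,\Omega),
\end{equation}
where $e\in\mathcal V_{\ell_*}$ is a unit vector, and $v$ and $\Omega$ sit on the special coordinates. Thus $\Gamma_\ell$ is a scalar for $\ell\ge\ell_*$, and a symmetric matrix of size $k+1$ for $\ell<\ell_*$. Finally, the polar decomposition $G_1=\sqrt d\,U^\top\Gamma_0$ defines the frame $U$.

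We can write $\tilde W_\ell=E_\ell G_\ell^\top+(I-E_\ell E_\ell^\top)W'_\ell$ with fresh Gaussian maps $W'_\ell$. Given the $\xi_\ell$, the following variables are all independent: $U$, $v$, the Haar factors in Eqs.~\eqref{eq:polar} and \eqref{eq:polar2}, and the $\Gamma_\ell$, $Y_\ell$ and $W'_\ell$.

\subsection{The conditioned law and its cost}

Let $\lambda=L^{\gamma/L}$. We choose the target gains $\bar\Gamma_0=I$ and
\begin{equation}
\bar\Gamma_\ell^2=\lambda\,\operatorname{diag}\big(a^2L^{-\vartheta},L^{1-\vartheta},\dots,L^{1-\vartheta}\big)^{\frac1{\ell_*-1}}\quad(1\le\ell<\ell_*),\qquad
\bar\Gamma_\ell^2=\lambda\,L^{\frac{\vartheta-\gamma}{L-\ell_*+1}}\quad(\ell_*\le\ell\le L).
\end{equation}
The total gain of the channel is $a$. The other $k$ directions reach the special neurons with gain $A=(\lambda^{\ell_*-1}L^{1-\vartheta})^{1/2}$. The gain above these neurons is $A'=\prod_{\ell>\ell_*}\bar\Gamma_\ell$, and $AA'=(1+o(1))\sqrt L$.

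We define $\nu$ by drawing the variables one after another from their conditional prior laws, restricted as follows.
\begin{enumerate}
\item Each hidden layer has exactly $n=\lfloor\lambda N/2\rfloor$ active neurons, and the sum of $\xi_{\ell,i}^2$ over them lies in $[N/4,N]$.
\item The special offsets $\bar h_{\ell_*,j}$ lie within $1/B$ of $Ab_j$, and $\bar h_{L+1}$ lies within $1/B$ of $b_0$.
\item Each $\Gamma_\ell$ lies within $1/B$ of $\bar\Gamma_\ell$.
\item Each $v_j$ lies within $1$ of $\beta_j\sqrt{N/2}/(AA')$.
\end{enumerate}
The logarithm of the density of $\nu$ is at most the sum of the costs, that is, of minus the log-probabilities of these restrictions.

By Stirling's formula, the first restriction costs $(\gamma^2/2+o(1))N\ln^2L/L^2$ per layer. The second costs an amount independent of $N$, because $|\bar z_\ell|/B$ lies between two constants depending only on $L$. The fourth costs $O(N/L)=o(J)$. For the third, $\Gamma_0$ is typical, and for $\ell\ge1$ the matrix $(N/2)\Gamma_\ell^2$ is Wishart with $n-1$ degrees of freedom. By Eq.~\eqref{eq:wishart}, a factor $L^u$ spread over $sL$ layers costs $(u^2/8s+o(1))J$. The total cost is therefore
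\begin{equation}
\Big[\frac{\gamma^2}2+\frac{\vartheta^2+k(1-\vartheta)^2}{8\tau}+\frac{(\vartheta-\gamma)^2}{8(1-\tau)}+o(1)\Big]J ,
\end{equation}
where the third term is absent for $k\le1$. For $k=1$ the bracket is $\frac1{72}+\frac{26}{288}=\frac5{48}$. For $k\ge2$ we have $\vartheta^2+k(1-\vartheta)^2=1$, and the bracket is
\begin{equation}
\frac{2k^2+5k(k+1)+k(3k-5)}{25(k+1)^2}=c_k .
\end{equation}

\subsection{The function computed by the conditioned network}

Fix $x\in\Ball$ and condition on $U$. In this subsection, constants may depend on $L$ and $\Phi$, but not on $B$, $N$, $x$ or $U$. We write $\|\cdot\|_p$ for $L^p$ norms under $\nu$, and $\epsilon$ for any quantity that vanishes as $N\to\infty$ and then $B\to\infty$, uniformly in $x$ and $U$.

Split $z_\ell-\bar z_\ell$ into its scalar component $\psi^\parallel_\ell$ along $\bar z_\ell$ and its orthogonal part $\psi_\ell$. Put $s_\ell=G_\ell^\top z_{\ell-1}$, so that $s_1=\Gamma_0Ux$. All moments of $\|W_\ell\|/\sqrt N$ are bounded, and hence so are those of $|z_\ell-\bar z_\ell|$ and $|s_\ell|/\sqrt N$. With a fresh standard Gaussian vector $g_\ell$,
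\begin{equation}\label{eq:forward}
h_\ell=h'_\ell+E_\ell\zeta_\ell,\qquad h'_\ell=\bar h_\ell+\psi^\parallel_{\ell-1}\xi_\ell+|\psi_{\ell-1}|\,g_\ell,\qquad\zeta_\ell=s_\ell-|\psi_{\ell-1}|\,E_\ell^\top g_\ell .
\end{equation}
Given the $\xi$'s, the vector $h'_\ell$ is independent of $E_\ell$, and $h_\ell$ is independent of $Y_\ell$.

On ordinary neurons write $h^+=\bar D_\ell h+r_\ell(h)$, where $\bar D_\ell$ projects on the active ones. Each coordinate of $r_\ell$ is $1$-Lipschitz, and vanishes when $|h_i-\bar h_{\ell,i}|\le|\bar h_{\ell,i}|$. For $\ell\ne\ell_*$ we have $E_\ell^\top\xi_\ell=0$, so that $E_\ell^\top h_\ell=s_\ell$. Equation~\eqref{eq:polar} then gives
\begin{equation}\label{eq:rec}
s_{\ell+1}=\Gamma_\ell\big(s_\ell+E_\ell^\top r_\ell(h_\ell)\big)+\sqrt{2/N}\;Y_\ell^\top r_\ell(h_\ell).
\end{equation}

We show that the terms containing $r_\ell$ are negligible. Let $E_{\ell,i}$ be the $i$-th row of $E_\ell$, and let $I_i$ be the indicator of
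\begin{equation}
|h'_{\ell,i}-\bar h_{\ell,i}|+|E_{\ell,i}|\,|\zeta_\ell|>|\bar h_{\ell,i}| .
\end{equation}
The left-hand side has bounded moments, because $\sqrt N|E_{\ell,i}|$ does. The right-hand side is at least $B|\xi_{\ell,i}|/C$, and $\xi_{\ell,i}$ has bounded density. Hence $\E I_i\le\epsilon$. By H\"older's inequality, the variables $|r_\ell(h_\ell)|/\sqrt N$, $|r_\ell(h'_\ell)|/\sqrt N$ and $\sum_i|E_{\ell,i}|^2I_i$ have norm at most $\epsilon$ in each $L^p$. By independence, the same holds for $E_\ell^\top r_\ell(h'_\ell)$ and for the last term of Eq.~\eqref{eq:rec}. Moreover,
\begin{equation}
\big|E_\ell^\top\big(r_\ell(h_\ell)-r_\ell(h'_\ell)\big)\big|\le|\zeta_\ell|\sum_i|E_{\ell,i}|^2I_i .
\end{equation}
Therefore, for every $p$,
\begin{equation}\label{eq:step}
\|s_{\ell+1}-\bar\Gamma_\ell s_\ell\|_p\le\epsilon\,(1+\|s_\ell\|_{2p}).
\end{equation}
At $\ell=\ell_*$ the same argument applies to the ordinary neurons, with $e$ in place of $E_\ell$ and the channel coordinate in place of $s_\ell$. Equation~\eqref{eq:rec} then acquires the extra term $\sqrt{2/N}\sum_jv_jh_{\ell_*,j}^+$.

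It remains to control the special neurons. For $\ell<\ell_*$ the vector $\bar D_\ell\xi_\ell$ is parallel to $\bar z_\ell$, so
\begin{equation}
|\psi_\ell|\le\sqrt{2/N}\,\big(|\psi_{\ell-1}|\,|\bar D_\ell g_\ell|+|s_\ell|+|r_\ell(h_\ell)|\big).
\end{equation}
Since $|\psi_0|\le2$ and $2n/N\le\lambda$, we obtain $\|\psi_{\ell_*-1}\|_2\le2AL^{-(1-\vartheta)/2}+\epsilon(1+|Ux|)$. Write $Ux=(t_0,t)$. Equations~\eqref{eq:forward} and \eqref{eq:step}, together with $\xi_{\ell_*,j}=O(1/B)$, give
\begin{equation}
\big\|h_{\ell_*,j}/A-(\omega_j\cdot t+b_j)\big\|_2\le2L^{-(1-\vartheta)/2}+\epsilon(1+|Ux|).
\end{equation}
Finally, $f_\theta(x)=\bar h_{L+1}+\psi_L^\parallel\xi_{L+1}+s_{L+1}$ with $\xi_{L+1}=O(1/B)$. Iterating Eq.~\eqref{eq:step} up to the output yields
\begin{equation}
\|f_\theta(x)-at_0-\phi(t)\|_2\le2L^{-(1-\vartheta)/2}\sum_j|\beta_j|+\epsilon(1+|Ux|).
\end{equation}
As $\vartheta<1$, this proves Proposition~\ref{prop:build}. \qed

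\section{No mechanism is cheaper}\label{sec:converse}

For diagonal gate matrices $D=(D_1,\dots,D_L)$ with entries in $[0,1]$, define
\begin{equation}
w(D)=d^{-1/2}\,\tilde W_1^\top K_1\cdots K_L,\qquad K_\ell=\sqrt{2/N}\,D_\ell W_{\ell+1}^\top ,
\end{equation}
where $\tilde W_1$ is $W_1$ without its bias column. Let $D(x)$ record the signs of the pre-activations at $x$. Then $\nabla f_\theta(x)=w(D(x))$ almost everywhere.

Let $M(\theta)$ be the distance from the origin to the convex hull of $\{w(D(x)):x\in2\Ball\}$. If $M>M_0$, then $f_\theta$ has slope at least $M_0$ in one fixed direction throughout $\Ball$. Consequently,
\begin{equation}\label{eq:smallball}
M(\theta)>M_0\quad\Longrightarrow\quad\Prob_x\big(x\in\Ball,\ f_\theta(x)\in\mathcal I\big)\le|\mathcal I|/M_0\quad\text{for every interval }\mathcal I .
\end{equation}
Such networks cannot fit targets of order one. For all other networks we prove the following bound.

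\begin{proposition}\label{prop:converse}
For all $k\ge1$ and $\eta,M_0>0$, we have $\pi(\rho_{k-1}>\eta,\ M\le M_0)\le e^{-(c_k-o(1))J}$.
\end{proposition}

\subsection{Changing a fixed set of gates}

We first treat gates that are independent of the weights. Fix a set $S$ of at most $N/L$ neurons, and let $S_\ell$ be its part in layer $\ell$. Let $D^0,\dots,D^k$ take prescribed values in $[0,1]$ on $S$. Outside $S$ they coincide, with i.i.d. Bernoulli$(1/2)$ entries independent of the weights.

Let $K^j_\ell$ be the corresponding matrices, and let $K^\circ_\ell$ be obtained by closing all gates in $S$. Starting from $b_{L+1}=1$ and $u^j_{L+1}=v^j_{L+1}=0$, define
\begin{equation}\label{eq:expand}
\begin{aligned}
b_\ell&=K^0_\ell b_{\ell+1},\\
u^j_\ell&=K^\circ_\ell u^j_{\ell+1}+(K^j_\ell-K^0_\ell)\,b_{\ell+1},\\
v^j_\ell&=K^\circ_\ell v^j_{\ell+1}+(K^j_\ell-K^\circ_\ell)(u^j_{\ell+1}+v^j_{\ell+1}).
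\end{aligned}
\end{equation}
By induction, $K^j_\ell\cdots K^j_L=b_\ell+u^j_\ell+v^j_\ell$. Put $w^0=w(D^0)$, $\hat u^j=d^{-1/2}\tilde W_1^\top u_1^j$ and $\hat v^j=d^{-1/2}\tilde W_1^\top v_1^j$. Then
\begin{equation}\label{eq:split}
w(D^j)-w^0=\hat u^j+\hat v^j ,
\end{equation}
and $\hat u^j$ is linear in $D^j-D^0$. In each of the last two lines of Eq.~\eqref{eq:expand}, the two summands have disjoint supports.

\begin{lemma}\label{lem:gates}
For fixed $\eta'>0$, uniformly in $S$ and in the prescribed values,
\begin{align}
\Prob\big(\sigma_{\min}(\hat u^1,\dots,\hat u^k)\ge\eta'(1\vee|w^0|)\big)&\le e^{-(c_k-o(1))J},\label{eq:first}\\
\Prob\big(|\hat v^j|\ge\eta'(1\vee|w^0|)\big)&\le e^{-(5/12-o(1))J},\label{eq:second}
\end{align}
where $\sigma_{\min}$ is the smallest singular value.
\end{lemma}

Since $5/12>2/5>c_k$, the higher-order terms $\hat v^j$ are too expensive to matter at any rank.

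\begin{proof}
\emph{One layer.} Condition on all higher layers. Let $n_\ell$ be the number of open gates of layer $\ell$ outside $S$. Apply $W_{\ell+1}^\top$ to the unit vectors along $b_{\ell+1}$, $u^j_{\ell+1}$ and $v^j_{\ell+1}$, obtaining standard Gaussian vectors $g,g',g''$. Here and below, directions that are undefined because a vector vanishes are assigned auxiliary Gaussians.

Let $q_\ell,q'_\ell,q''_\ell$ be $2/N$ times the squared norms of $g,g',g''$ on the $n_\ell$ open neurons, and let
\begin{equation}
\delta_\ell=\frac4N\sum_{i\in S_\ell}\big(g_i^2+g_i'^2+g_i''^2\big).
\end{equation}
This variable is conditionally independent of all coordinates outside $S_\ell$, and $\E e^{N\delta_\ell/200}\le2^{|S_\ell|}$. We have $|b_\ell|^2=\tilde q_\ell|b_{\ell+1}|^2$ with $q_\ell\le\tilde q_\ell\le q_\ell+\delta_\ell$.

We work on the event that $|2n_\ell/N-1|\le L^{-1/4}$ and $q_\ell,q'_\ell,q''_\ell\ge1/2$ for all $\ell$. Its complement has probability at most $e^{-cN/\sqrt L}\ll e^{-J}$. On this event $q_\ell+\delta_\ell\le q_\ell e^{2\delta_\ell}$, and likewise for $q'_\ell$ and $q''_\ell$. For $s$ of order $N\ln L/L$ we also use
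\begin{equation}\label{eq:inject}
\Big(\sum_\ell\delta_\ell\Big)^{s}\le\Big(\frac{400s}N\Big)^{s}e^{N\sum_\ell\delta_\ell/400}=L^{-s}e^{o(J)}\,e^{N\sum_\ell\delta_\ell/400}.
\end{equation}
All exponentials of the $\delta_\ell$ that arise below contribute at most $2^{|S|}=e^{o(J)}$ to the expectations.

\emph{Proof of Eq.~\eqref{eq:first}.} Let $y_{r,\ell}$ be the $r$-th elementary symmetric polynomial in the eigenvalues of the Gram matrix of $(u^1_\ell,\dots,u^k_\ell)$, with $y_{0,\ell}=1$. Applying $K_\ell^\circ$ multiplies $y_{r,\ell+1}$ by a factor $q^{(r)}_\ell$. By the singular value decomposition, this factor is a convex combination of principal $r\times r$ minors of $(2/N)G^\top G$, where $G$ is an $n_\ell\times k$ standard Gaussian matrix. The weights of the combination depend only on higher layers.

The second summand in Eq.~\eqref{eq:expand} adds at most $k\delta_\ell|b_{\ell+1}|^2I$ to the Gram matrix. Hence
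\begin{equation}
y_{r,\ell}\le\sum_{s\le r}\binom{k-s}{r-s}\big(k\delta_\ell|b_{\ell+1}|^2\big)^{r-s}\,q^{(s)}_\ell\,y_{s,\ell+1}.
\end{equation}
Iterating, and using $\tilde q_\ell\ge1/2$ at the layers where the index changes, gives
\begin{equation}\label{eq:paths}
y_{k,1}\le C_k\Big(\sum_\ell\delta_\ell\Big)^k\max_{(r_\ell)}\prod_\ell q_\ell^{(r_\ell)}\,\tilde q_\ell^{\;k-r_\ell}.
\end{equation}
The maximum is over at most $L^k$ monotone sequences with values in $\{0,\dots,k\}$.

Take $p$ of order $N\ln L/L$, and $0\le p'\le kp$. On the event in Eq.~\eqref{eq:first},
\begin{equation}
\det\operatorname{Gram}(\hat u^1,\dots,\hat u^k)^p\;|w^0|^{-2p'}\ge\eta'^{\,2kp}=e^{-o(J)} .
\end{equation}
We apply Markov's inequality to this quantity. By Lemma~\ref{lem:moment} with $n=d$, the final multiplication by $\tilde W_1^\top$ contributes $e^{O(p^2/d)}=e^{o(J)}$. This is where we use that $d$ is proportional to $J$.

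It remains to bound the expectation of $y_{k,1}^p|b_1|^{-2p'}$ on the event fixed above. Insert Eqs.~\eqref{eq:paths} and \eqref{eq:inject}, and replace the maximum by a sum. A layer with $r_\ell=r$ then contributes the conditional expectation of $(q_\ell^{(r)})^pq_\ell^{m_r}$, where $m_r=(k-r)p-p'$. Put $V_r=m_r^2+rp^2$, and note that $(m_r+p)^2+(r-1)p^2=V_{r-1}$. By Jensen's inequality and Lemma~\ref{lem:moment}, the contribution at given $n_\ell$ is at most
\begin{equation}
(2n_\ell/N)^{kp-p'}\exp\big[(2+o(1))\max_rV_r/N\big].
\end{equation}
The function $r\mapsto V_r$ is convex. Also, $\E(2n_\ell/N)^s\le\E e^{s(2n_\ell/N-1)}\le e^{s^2/2N}$ for $s\ge0$. Each layer therefore contributes at most $e^{(1+o(1))H/N}$, with
\begin{equation}
H=\tfrac12(kp-p')^2+2\max\big\{(kp-p')^2,\ p'^2+kp^2\big\}.
\end{equation}
The probability in Eq.~\eqref{eq:first} is thus at most $\exp[LH/N-kp\ln L+o(J)]$. We choose
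\begin{equation}
\begin{aligned}
k=1:&\quad p'=\frac p5,&&H=\frac{12}5p^2,&&p=\frac5{24}\,\frac{N\ln L}L,\\
k\ge2:&\quad p'=\frac{k-1}2\,p,&&H=\frac58(k+1)^2p^2,&&p=\frac{4k}{5(k+1)^2}\,\frac{N\ln L}L .
\end{aligned}
\end{equation}
In both cases $LH/N-kp\ln L=-c_kJ$.

\emph{Proof of Eq.~\eqref{eq:second}.} Equation~\eqref{eq:expand} gives
\begin{equation}
|u^j_\ell|^2\le q'_\ell|u^j_{\ell+1}|^2+\delta_\ell|b_{\ell+1}|^2,\qquad|v^j_\ell|^2\le(q''_\ell+\delta_\ell)|v^j_{\ell+1}|^2+\delta_\ell|u^j_{\ell+1}|^2 .
\end{equation}
Hence $|v^j_1|^2\le4(\sum_\ell\delta_\ell)^2\max\prod_\ell(q^\bullet_\ell+\delta_\ell)$. Here $q^\bullet$ runs through $q,q',q''$ on three consecutive blocks of layers, and the maximum is over at most $L^2$ choices of blocks. Apply Markov's inequality to $|\hat v^j|^{2p}|w^0|^{-2p/5}$. By Lemma~\ref{lem:moment} with $r=1$ and $m=-p/5$, each layer again contributes $H=12p^2/5$. Equation~\eqref{eq:inject} now supplies the factor $L^{-2p}$. The choice $p=\frac5{12}N\ln L/L$ gives the exponent $-\frac5{12}J$.
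\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}

\emph{Few gates depend on the input.} Fix $\delta>0$, which may depend on $L$. Outside an event of probability $e^{-cN}\ll e^{-J}$, the following three properties hold. All $\|W_\ell\|$ are at most $3\sqrt N$. All $|z_\ell(0)|$ are at least $2^{-\ell}B$. At most $\delta N/2$ of the standard Gaussians $h_{\ell,i}(0)/|z_{\ell-1}(0)|$ lie in $[-t,t]$, for a small enough $t=t(\delta,L)$.

On this event $|w(D)|\le5^L$ for all $D$, and $|h_\ell(x)-h_\ell(0)|^2\le C_LN$ on $2\Ball$. Apart from the $\delta N/2$ exceptions, changing a gate requires $|h_{\ell,i}(x)-h_{\ell,i}(0)|\ge2^{-L}tB$. For $B$ large, $D(x)$ and $D(0)$ therefore differ in at most $\delta N$ neurons, for every $x\in2\Ball$.

\emph{Decoupling gates and weights.} Let $n=25^L$. Call a pair $(\theta,D)$ bad if one of the events of Lemma~\ref{lem:gates} occurs, with gates $D$ outside $S$, for some $S$ with $|S|\le(n+k)\delta N$ and some prescribed values in $\{0,\frac1n,\dots,1\}$. For $\delta$ small, $|S|\le N/L$ and there are at most $e^{N/L}=e^{o(J)}$ choices. With independent Bernoulli gates, a pair is thus bad with probability at most $e^{-(c_k-o(1))J}$.

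The same bound holds for $(\theta,D(0))$, by the symmetry of Ref.~\cite{HN}. Fix a binary $D$ with no empty layer, and consider the linear network with these gates at $x=0$. Its pre-activations are almost surely nonzero, and $D(0)=D$ exactly when their signs reproduce $D$. Reversing the incoming and outgoing weights of one neuron reverses its pre-activation and no other. This operation preserves $\pi$ and the vectors $w^0,\hat u^j,\hat v^j$. Hence
\begin{equation}
\pi\big((\theta,D)\text{ is bad},\ D(0)=D\big)=2^{-NL}\,\pi\big((\theta,D)\text{ is bad}\big),
\end{equation}
and we sum over $D$. From now on, assume that $(\theta,D(0))$ is not bad and that $M\le M_0$.

\emph{A base point with bounded gradient.} By Maurey's sampling argument \cite{Vershynin}, a point in the convex hull of vectors of norm at most $5^L$ is within distance $1$ of an average of $n$ of them. So there are $x_1,\dots,x_n\in2\Ball$ such that the average of the $w(D(x_i))$ has norm at most $M_0+1$.

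Let $D^0$ be the average of the $D(x_i)$, and let $S$ collect the neurons at which some $D(x_i)$ differs from $D(0)$. When Eq.~\eqref{eq:split} is averaged over $i$, the terms $\hat u$ cancel by linearity. Hence $|w^0|\le M_0+1+\eta'(1\vee|w^0|)$. For $\eta'\le1/2$, this gives $1\vee|w^0|\le M_1:=2M_0+2$.

\emph{The gradients lie near an affine space of dimension $k-1$.} From the finite set $\{w(D(x))-w^0:x\in2\Ball\}$, select $k$ vectors in turn, each as far as possible from the span of the previous ones. Let $\eta_1$ be the last of these distances. The whole set is within $\eta_1$ of a subspace $\mathcal V$ of dimension $k-1$.

In the QR decomposition of the selected vectors, the triangular factor is a diagonal matrix with entries at least $\eta_1$, times a unit triangular matrix with entries bounded by one. Their smallest singular value is therefore at least $2^{-k}\eta_1$. Enlarge $S$ by the gates that change at these $k$ points. Since the pair is not bad, Eq.~\eqref{eq:split} gives $2^{-k}\eta_1\le(1+\sqrt k)\eta'M_1$. Thus $\eta_1$ is as small as we wish if $\eta'$ is small.

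\emph{From gradients to $\rho_{k-1}$.} Write $x=t+x_\perp$ with $t\in\mathcal V$ and $x_\perp\perp\mathcal V$, and let $\Pi$ be the nearest-point projection onto $\Ball$. Let $g(t,x_\perp)$ be the value of $x\mapsto f_\theta(x)-w^0\cdot x$ at the point $\Pi t+\Pi x_\perp\in2\Ball$. It agrees with that function on $\Ball$. It is $\eta_1$-Lipschitz in $x_\perp$ and $(5^L+M_1)$-Lipschitz in $t$.

Put $\phi(t)=\E_{x_\perp}g(t,x_\perp)$. Gaussian concentration gives $\|g-\phi\|_{\psi_2}\le C\eta_1$. The function $w^0\cdot x+\phi(t)$ has rank at most $k-1$ and Lipschitz constant below $6^L$. Hence $\rho_{k-1}\le C\eta_1\le\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:prior}}

By Proposition~\ref{prop:build} and Markov's inequality, the event of the theorem has $\nu$-probability at least $1/2$. The bound on the density of $\nu$ gives the lower bound.

The upper bound is trivial for $k=0$. For $k\ge1$ and $\delta$ small, the event forces $f_\theta(x)$ into a fixed interval with probability at least $1/2$. By Eq.~\eqref{eq:smallball}, $M\le M_0$ for a constant $M_0$. By Lemma~\ref{lem:sep} in App.~\ref{app:test}, the event also forces $\rho_{k-1}>\eta$ for a constant $\eta>0$. Proposition~\ref{prop:converse} concludes the proof. \qed

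\section{The posterior: phase diagram and metastability}

We use two elementary relations. For $0<s<1$,
\begin{equation}\label{eq:compare}
|v-v'|^2\le s^2P\quad\Longrightarrow\quad\mathcal G(v')\le e^{sP/2T}\,\mathcal G(v)^{1-s}.
\end{equation}
Next, let $\Prob_\theta$ be the law of the data when $f_\theta$ replaces the teacher. Up to normalization, $Z_*$ is the density of $y$ given $X$. So for any event $\mathcal T$ involving $\theta$ and the data,
\begin{equation}\label{eq:planted}
\E\big[Z(\mathcal T)/Z_*\big]=\int\Prob_\theta(\mathcal T)\,d\pi(\theta).
\end{equation}
The same identity holds for shallow models. Throughout, w.h.p. all training inputs lie in $\Ball$ and $\|X\|+|y|\le C\sqrt P$. In particular, $\sum_\mu|Ux^\mu|^2\le C(k+1)P$ for every frame with $k+1$ rows.

\subsection{The weight of each sector}

\begin{lemma}\label{lem:sector}
Fix $k\ge0$ and a small $\eta>0$. Each of the following holds w.h.p., with $C$ independent of $L$, $\eta$ and $M_0$.
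\begin{enumerate}
\item[(a)] $Z(\rho_k\le\eta)\ge\exp[-PF_k-c_kJ-o(J)]$.
\item[(b)] If $\mathcal A\subset\{\rho_k\le2\eta\}$ is rotation invariant and does not depend on the data, then $Z(\mathcal A)\le\pi(\mathcal A)\exp[-PF_k+C\sqrt\eta\,P]$.
\item[(c)] $Z(M>M_0)\le(C/M_0)^P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $s>0$. By Lemma~\ref{lem:shallow}, there is a profile of rank $k$ with bounded $\phi$ and $F(\Phi)\le F_k+s$. Take $\nu$ from Proposition~\ref{prop:build}, with $\varepsilon$ small. Equations~\eqref{eq:build} and \eqref{eq:smallball} give $\nu(M\le M_0)\ge3/4$ for a constant $M_0$. By Proposition~\ref{prop:converse},
\begin{equation}
\nu(\rho_k>\eta,\ M\le M_0)\le e^{-(c_{k+1}-c_k-o(1))J}=o(1).
\end{equation}
Rotation invariance then gives $\nu(\rho_k\le\eta\mid U)\ge1/2$ for every $U$. By Eq.~\eqref{eq:build} and Markov's inequality, with conditional probability at least $1/4$ we have both $\rho_k\le\eta$ and $|f_\theta(X)-\Phi(UX)|^2\le s^2P$. Equation~\eqref{eq:compare} and Jensen's inequality yield
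\begin{equation}
Z_\Phi\le4e^{sP/2T}\big(e^{(c_k+o(1))J}Z(\rho_k\le\eta)\big)^{1-s}.
\end{equation}
Since $\ln Z_\Phi=-PF(\Phi)+o(P)$ w.h.p. and $s$ is arbitrary, (a) follows.

(b) For $\theta\in\mathcal A$, write $f_\theta=\Phi_\theta(U_\theta\,\cdot)+R_\theta$ with $\|R_\theta\mathbf 1_\Ball\|_{\psi_2}\le3\eta$. In $Z(\mathcal A)$ we may replace $f_\theta$ by $f_\theta(O\,\cdot)$ and average over a Haar rotation $O$. For fixed $\theta$ and $O$,
\begin{equation}
\Prob_X\Big(\sum_\mu(R_\theta\mathbf 1_\Ball)(Ox^\mu)^2>\eta P\Big)\le2^Pe^{-P/9\eta}.
\end{equation}
By Markov's inequality, w.h.p. the pairs $(\theta,O)$ for which this happens have measure at most $\pi(\mathcal A)e^{-P/10\eta}$. For the other pairs we use Eq.~\eqref{eq:compare} with $s=\sqrt\eta$. Since $U_\theta O$ is a Haar frame,
\begin{equation}
Z(\mathcal A)\le\pi(\mathcal A)\Big[e^{sP/2T}\sup_\Phi Z_\Phi^{1-s}+e^{-P/10\eta}\Big].
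\end{equation}
The supremum is over $6^L$-Lipschitz profiles of rank $k$. As $P\to\infty$ at fixed $L$, Lemma~\ref{lem:shallow} bounds $\sup_\Phi Z_\Phi$ by $e^{-PF_k+o(P)}$. This proves (b).

(c) The teacher is bounded. By Eq.~\eqref{eq:smallball}, a single example therefore satisfies $\E e^{-(y-f_\theta(x))^2/2T}\le C/M_0+\Prob(x\notin\Ball)$ whenever $M>M_0$. The examples are independent given $U_*$, so Markov's inequality gives (c).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:posterior} and \ref{thm:meta}}

Choose $M_0$ so large that, by Lemma~\ref{lem:sector}(c), the region $M>M_0$ is negligible in all the estimates below. Partition the rest into the sectors
\begin{equation}
\mathcal A_k=\{\rho_k\le\eta<\rho_{k-1},\ M\le M_0\}\quad(0\le k\le k_*),\qquad\mathcal A'=\{\rho_{k_*}>\eta,\ M\le M_0\}.
\end{equation}
Proposition~\ref{prop:converse} bounds their prior masses. We apply Lemma~\ref{lem:sector}(b) to $\mathcal A_k$, and Eq.~\eqref{eq:planted} with Markov's inequality to $\mathcal A'$. With high probability,
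\begin{equation}\label{eq:sectors}
Z(\mathcal A_k)\le e^{-PF_k-c_kJ+C\sqrt\eta P+o(J)},\qquad Z(\mathcal A')\le e^{-PF_*-c_{k_*+1}J+o(J)}.
\end{equation}
Lemma~\ref{lem:sector}(a) gives the matching lower bound on $Z$. As $\eta$ is arbitrary, Eq.~\eqref{eq:free} follows. If the minimizer $k$ is unique and $\eta$ is small, every sector other than $\mathcal A_k$ has exponentially small posterior probability. This proves Theorem~\ref{thm:posterior}.

For Theorem~\ref{thm:meta}, consider the shell $\mathcal S=\{\eta<\rho_k\le2\eta\}$. Networks in it pay for $k+1$ features, by Proposition~\ref{prop:converse}. They fit the data only about as well as models of rank $k$, by Lemma~\ref{lem:sector}(b). Together with Lemma~\ref{lem:sector}(a), this gives
\begin{equation}
\frac{Z(\mathcal S)}{Z(\rho_k\le\eta)}\le e^{-(c_{k+1}-c_k)J+C\sqrt\eta P+o(J)}\le e^{-(c_{k+1}-c_k-\varepsilon)J}
\end{equation}
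for small $\eta$. The initial law of the chain is dominated by the invariant measure $Z(\cdot)/Z(\rho_k\le\eta)$, and hence so is its law at every step. To leave $\{\rho_k\le\eta\}$, the chain must either visit $\mathcal S$ or increase $\rho_k$ by more than $\eta$ in one step. A union bound over the steps concludes the proof. \qed

Corollary~\ref{cor} is proved in App.~\ref{app:test}.

\section{Discussion and Conclusions}

\subsection{Why depth destabilizes the renormalized kernel}

The EWA keeps one scalar per layer, which measures the gain of the direction read by the output. In our construction each layer remains close to a linear Gaussian one, and the calculation still rests on Wishart matrices. The new ingredient is the \emph{relative} gain of different directions. A factor $L$ between their squared norms lets a few neurons contribute to the output at negligible cost. Spread over $L$ layers, that factor costs of order $N\ln^2L/L$.

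The constants reflect two sources of fluctuation in a ReLU layer. The number of open gates affects all directions together, while the Wishart factors act on each direction separately. The price saturates at $2/5$ because one attenuated channel can serve any number of features. In the construction, the nonlinear neurons sit in the last layer for $k=1$ and move towards depth $5L/8$ as $k\to\infty$, see Eq.~\eqref{eq:param}. We have proved that this arrangement has optimal cost, but not that posterior samples must use it.

\subsection{Scope of the results and outlook}

The model reproduces the main features reported in Ref.~\cite{EWA}: a transition driven by depth at large $L\alpha$, a drop in the test error, and a long-lived kernel state. Our theorems do not cover those experiments, which use real images, moderate depth and no broad bias. We give no estimate of how large $B$ and $L$ must be. The constants $c_k$ are established for input dimension proportional to $J$. The gaps $\Delta_k$ are defined by shallow models along a subsequence, and we do not evaluate them. Theorem~\ref{thm:meta} bounds lifetimes from below for chains started within a phase, and does not describe relaxation from the prior.

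The most interesting extension is to networks without biases. Critical ReLU layers align the representations of different inputs, so the lower layers supply the upper ones with a large common component. This suggests that the same mechanism operates there, with constants that remain to be determined.

\appendix

\section{Free energies of the shallow models}

\begin{lemma}\label{lem:shallow}
Every sequence $P\to\infty$ has a subsequence along which $F(\Phi)$ exists for all profiles. Along it, $-P^{-1}\ln Z_\Phi\to F(\Phi)$ in probability. On the $\Lambda$-Lipschitz profiles of rank $k$, the function $F$ is continuous for locally uniform convergence, and $\sup_\Phi Z_\Phi\le e^{-PF_k+o(P)}$ with probability tending to one.
\end{lemma}

\begin{proof}
By rotation invariance we may fix $U_*$. Then $\mathcal H=-\ln Z_\Phi\ge0$ is a function of the Gaussian inputs and noises. Each residual $y^\mu-\Phi(Ux^\mu)$ is Lipschitz in the variables of its own example. Let brackets denote the posterior average over $U$. Then
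\begin{equation}
|\nabla\mathcal H|^2\le C\big\langle|y-\Phi(UX)|^2\big\rangle\le2TC\,\mathcal H ,
\end{equation}
where the last step expresses the nonnegativity of the relative entropy between posterior and prior. So $\sqrt{\mathcal H}$ is Lipschitz, with a constant independent of $P$.

By Jensen's inequality, adding one example increases $\E\mathcal H$ by at most a constant. Put $F_P(\Phi)=\E\mathcal H/P$. Gaussian concentration gives
\begin{equation}
\Prob\big(|\mathcal H-PF_P(\Phi)|>\varepsilon P\big)\le Ce^{-c(\varepsilon)P}.
\end{equation}
The same argument applies to the partition function $Z_\Phi^{I}$ in which a set $I$ of examples is deleted. By a union bound, there is $\delta>0$ such that, with probability tending to one, $Z_\Phi^I\le e^{-PF_P(\Phi)+2\varepsilon P}$ for all $|I|\le\delta P$. The constants are uniform over $\Lambda$-Lipschitz profiles with bounded $\Phi(0)$.

Suppose that $|\Phi'-\Phi|\le s$ on the ball of radius $t$. For $t$ large, every frame satisfies $|Ux^\mu|\le t$ for all but $\delta P$ examples. Equation~\eqref{eq:compare} then gives, simultaneously for all such $\Phi'$,
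\begin{equation}
Z_{\Phi'}\le e^{sP/2T}\sum_{|I|\le\delta P}(Z_\Phi^I)^{1-s}\le e^{-PF_P(\Phi)+3\varepsilon P},
\end{equation}
provided $s$ and $\delta$ are small. Together with concentration, and by exchanging $\Phi$ and $\Phi'$, this shows that the $F_P$ are asymptotically equicontinuous.

The $\Lambda$-Lipschitz profiles with bounded $\Phi(0)$ form a compact set. A diagonal argument gives the subsequence, and a finite net gives the uniform bound. Profiles with large $|\Phi(0)|$ do not affect that bound, because $|y-\Phi(UX)|\ge(|\Phi(0)|-C_\Lambda)\sqrt P$ for every $U$.
\end{proof}

\section{Separation of ranks and proof of Corollary~\ref{cor}}\label{app:test}

\begin{lemma}\label{lem:sep}
Let $\Phi$ be a profile of rank $k\ge1$ with $\phi$ nondegenerate. There is $\kappa_\phi>0$, independent of $d$, such that $\err(g,\Phi(U\,\cdot))\ge\kappa_\phi$ for every frame $U$ and every $g$ of rank at most $k-1$.
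\end{lemma}

\begin{proof}
Let $e\in\R^k$ be a unit vector. Some second difference $\phi(t+he)-2\phi(t)+\phi(t-he)$ is nonzero. Otherwise $\phi$ would be affine along $e$, and hence constant along $e$ by boundedness. By continuity and compactness of the sphere, there are $\delta,R>0$ with the following property. For every $e$ there is a step $h\le R$ for which the second difference exceeds $\delta$ in modulus on a ball of radius $\delta$ inside $\{|t|\le R\}$.

Among the $k$ nonlinear directions of $\Phi(U\,\cdot)$, choose $e$ orthogonal to the $k-1$ nonlinear directions of $g$. The second differences of $g$ along $e$ vanish. So the two functions differ by at least $\delta/4$ at one point of each of the triples above, whatever the remaining $d-k$ coordinates. The Gaussian density is bounded below on $\{|t|\le2R\}$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\phi$ be bounded and Lipschitz, and let $\delta>0$. There are $K,c>0$ such that the following holds for all large $\alpha_0$ and $P$. Say that a frame $U$ fits the data if $\|X\|\le3\sqrt P$ and
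\begin{equation}
\frac1P\sum_\mu\big(y^\mu-\phi(Ux^\mu)\big)^2\wedge K\le T+\frac\delta4 .
\end{equation}
Let the labels be generated by any function $g$ with $\mathcal N(0,T)$ noise. Then, with probability at least $1-e^{-cP}$, no frame with $\err(g,\phi(U\,\cdot))\ge\delta$ fits the data.
\end{lemma}

\begin{proof}
For $K$ large, each summand has mean at least $T+\err(g,\phi(U\,\cdot))-\delta/8$. When $\|X\|\le3\sqrt P$, both the empirical average and the error are Lipschitz in $U$, with constants independent of $P$ and $d$. Take a net of $e^{Cd}$ frames that approximates both within $\delta/8$. A fitting frame with error at least $\delta$ produces a net point whose empirical average is at least $3\delta/8$ below its mean. By Hoeffding's inequality this has probability at most $e^{Cd-2cP}$, which is below $e^{-cP}$ for large $\alpha_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
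Let $\phi$ be a nondegenerate function of the first $j$ teacher coordinates, with $\|\phi_*-\phi\|_\infty^2\le\kappa_\phi/8$. Apply Lemma~\ref{lem:test} with $\delta=\kappa_\phi$. Under the true law of the data, some frame fits w.h.p. Under any shallow model of rank $j-1$, this has probability at most $e^{-cP}$, by Lemma~\ref{lem:sep}. Equation~\eqref{eq:planted} and Lemma~\ref{lem:shallow} then give $\Delta_{j-1}\ge c=c(\phi)$. Convexity of relative entropy, with both models using the same frame, bounds $\Delta_j$. For all large $\alpha_0$, therefore,
\begin{equation}\label{eq:gaps}
\Delta_{j-1}\ge c(\phi)>0,\qquad\Delta_j\le\|\phi_*-\phi\|_\infty^2/2T .
\end{equation}

(a) Taking $\phi=\phi_*$ gives $\Delta_{k_*-1}>0$. If $\ha<\ha_c$, then $k_*$ is not a minimizer. By Eq.~\eqref{eq:sectors}, the posterior concentrates on $\rho_{k_*-1}\le\eta$ for any small $\eta$. By Lemma~\ref{lem:sep}, the error is at least $\kappa=\kappa_{\phi_*}/2$.

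If $\ha>\ha_c$, the posterior concentrates on $\mathcal A_{k_*}$. Let $\mathcal T$ be the event that $\theta\in\mathcal A_{k_*}$ and that some frame with $\err(f_\theta,\phi_*(U\,\cdot))\ge\delta$ fits the data. By Eq.~\eqref{eq:planted}, Lemma~\ref{lem:test} and Proposition~\ref{prop:converse}, w.h.p.
\begin{equation}
Z(\mathcal T)\le Z_*\,e^{-c_{k_*}J-cP+o(J)},
\end{equation}
which is exponentially smaller than $Z$. Since $U_*$ fits the data w.h.p., the error is at most $\delta$.

(b) Take $\phi_*(t)=\sum_{j\le k_*}\epsilon_j\tanh t_j$ with $\epsilon_j>0$. Its partial sums are nondegenerate. Choose the $\epsilon_j$ in turn, each small enough given the previous ones, and then choose $\alpha_0$ large. By Eq.~\eqref{eq:gaps}, all ratios $\Delta_j/\Delta_{j-1}$ can be made as small as we wish. The crossing points $(c_j-c_{j-1})/(\Delta_{j-1}-\Delta_j)$ then increase strictly with $j$. Each rank is therefore the unique minimizer on an interval of $\ha$.
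\end{proof}

\begin{thebibliography}{99}
\bibitem{LS} Q. Li and H. Sompolinsky, Phys. Rev. X \textbf{11}, 031059 (2021).
\bibitem{Pacelli} R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, and P. Rotondo, Nat. Mach. Intell. \textbf{5}, 1497 (2023).
\bibitem{EWA} P. Baglioni, C. Keup, V. Zimbardo, R. Pacelli, A. Vezzani, R. Burioni, and P. Rotondo, \emph{Kernel renormalization in Bayesian deep neural networks: the Equivalent Wishart Ansatz in the proportional regime}, arXiv:2605.29684.
\bibitem{HZ} B. Hanin and A. Zlokapa, Proc. Natl. Acad. Sci. U.S.A. \textbf{120}, e2301345120 (2023).
\bibitem{Bassetti} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, and P. Rotondo, J. Mach. Learn. Res. \textbf{26} (2025), arXiv:2406.03260.
\bibitem{HZ2} B. Hanin and A. Zlokapa, \emph{Bayesian inference with deep weakly nonlinear networks}, arXiv:2405.16630.
\bibitem{HJ} B. Hanin and T. Jiang, \emph{Bayesian inference with shaped deep non-linear MLPs}, arXiv:2605.30860.
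\bibitem{Camilli} F. Camilli, D. Tieplova, E. Bergamin, and J. Barbier, Conference on Learning Theory (2025), arXiv:2505.03577.
\bibitem{TwoFluid} P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli, and P. Rotondo, \emph{Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks}, arXiv:2612.35680.
\bibitem{Rubin} N. Rubin, I. Seroussi, and Z. Ringel, International Conference on Learning Representations (2024), arXiv:2310.03789.
\bibitem{vM} A. van Meegen and H. Sompolinsky, Nat. Commun. \textbf{16}, 3354 (2025).
\bibitem{Vogel} Q. Vogel, \emph{Large deviations of Gaussian neural networks with ReLU activation}, arXiv:2405.16958.
\bibitem{Andreis} L. Andreis, F. Bassetti, and C. Hirsch, Electron. J. Probab. \textbf{31} (2026), arXiv:2505.08062.
\bibitem{PTZ} K. Papagiannouli, D. Trevisan, and G. P. Zitto, \emph{Beyond NNGP: large deviations and feature learning in Bayesian neural networks}, arXiv:2602.22925.
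\bibitem{Jacot} A. Jacot, \emph{Implicit bias of large depth networks: a notion of rank for nonlinear functions}, International Conference on Learning Representations (2023).
\bibitem{Newman} C. M. Newman, Commun. Math. Phys. \textbf{103}, 121 (1986).
\bibitem{HN} B. Hanin and M. Nica, Commun. Math. Phys. \textbf{376}, 287 (2020).
\bibitem{Muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory} (Wiley, 1982).
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications} (Springer, 2010).
\bibitem{Cybenko} G. Cybenko, Math. Control Signals Syst. \textbf{2}, 303 (1989).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\end{thebibliography}

\end{document}
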